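# Restricted Maximal Singular Value of Gaussian Low-rank Approximations: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Notations

A *test matrix* has independent $\mathcal N(0,1)$ entries. We write $g$ for a standard Gaussian vector and $\chi_j$ for its norm in dimension $j$. Euclidean and operator norms are denoted by $\|\cdot\|$, and the Euclidean unit ball by $\mathbb B$. The constants $c,c_0,c_1$, and those implicit in $\lesssim$ and $\asymp$, are positive and universal, and may change from line to line.

All sets are nonempty and bounded. We put
$$\mathrm{rad}(T)=\sup_{x\in T}\|x\|,\qquad w(T)=\mathbb E\sup_{x\in T}|\langle g,x\rangle| .$$
The width $w_0$ defined without absolute values satisfies $w_0\le w\le 2w_0+\mathrm{rad}$.

Two further notations depend on a parameter $\nu\ge 1/4$, specified below. The first is
$$\phi(T)=\mathrm{rad}(T)+w(T)/\sqrt\nu .$$
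Every matrix $M$ satisfies $\phi(MT)\le\|M\|\phi(T)$ and $\phi(M\mathbb B)\le\|M\|+\|M\|_F/\sqrt\nu$.

Second, for a random variable $X\ge0$ and a number $b$, we write $X\ll b$ if $\|X\|_{L^{c\nu}}\lesssim b$. Up to the values of the constants, this is equivalent to
$$\mathbb P(X>c_0tb)\le t^{-c_1\nu}\qquad\text{for all }t\ge1 .$$
By Hölder's inequality and $\nu\ge1/4$, a bounded number of such relations can be added or multiplied, without any independence.

## Problem statement

Consider a matrix $A\in\mathbb R^{n\times d}$ with nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$, a compact set $\mathcal C\subset\mathbb R^d$, and a test matrix $S\in\mathbb R^{d\times m}$. With $P_{AS}$ the orthogonal projector onto the range of $AS$, we study
$$f(A,S)=(I-P_{AS})A,\qquad \sigma_{\mathcal C}(A,S)=\sup_{x\in\mathcal C}\|f(A,S)x\| .$$
The residual vanishes when $m\ge r$, so we assume $1\le m<r$ throughout.

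**Example 1.** If $\mathcal C$ is the unit ball of a norm, then $\sigma_{\mathcal C}(A,S)$ is the radius, in the dual norm, of the section of the ellipsoid $A^\top\mathbb B$ by the random subspace $\ker S^\top$. The Euclidean radius of such sections is studied in [6, 4]. $\square$

The main result of Lacotte [9, Theorem 2] assumes that $m=2k_0+1$ and that the right singular vectors of $A$ are uniformly random. It states that, outside an event of probability exponentially small in $m$,
$$\sigma_{\mathcal C}(A,S)\lesssim\frac{1}{1-2\sqrt{(r-k_0)/d}}\cdot\frac{w_0(\mathcal C)+\sqrt{k_0}\,\mathrm{rad}(\mathcal C)}{\sqrt d}\Bigg(\sigma_{k_0+1}+\sqrt{\frac1{k_0}\sum_{j>k_0}\sigma_j^2}\Bigg).\tag{1}$$

We determine the order of $\sigma_{\mathcal C}(A,S)$ for every $A$, every $\mathcal C$ and every $m<r$. For $\lambda>0$, let
$$Q=A^\top A(A^\top A+\lambda I)^{-1},\qquad q_i=\frac{\sigma_i^2}{\sigma_i^2+\lambda},\qquad \nu=m+\tfrac12-\operatorname{tr}Q^2 .$$
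Call $\lambda$ *admissible* if $\operatorname{tr}Q\le m+\frac12$, and let $\lambda_\star$ be the unique value giving equality. Define
$$\Phi_\lambda=\sqrt\lambda\left(\mathrm{rad}(Q^{1/2}\mathcal C)+\frac{w(Q\mathcal C)}{\sqrt\nu}\right).\tag{2}$$

Theorem 1 shows that the median of $\sigma_{\mathcal C}(A,S)$ is within universal constant factors of $\Phi_{\lambda_\star}$, and bounds both tails. When $\nu$ exceeds a universal constant, Theorem 2 approximates $\|f(A,S)x\|$ uniformly over $\mathcal C$, with leading constant one. Theorem 3 treats random singular vectors. It implies (1), and can improve on it by a factor exponential in $m$.

The matrix $Q$ is familiar. With the normalization $\operatorname{tr}Q=m$, it is used in [2] to approximate the expected residual projector when $m$ is below the stable rank. It also governs the dimension-free analysis of ridge regression for a fixed target [1]. Sharp worst-case bounds are known for the spectral and Frobenius norms of the residual [13, 3]. To my knowledge, neither a matching lower bound nor a uniform deviation inequality of the form below was available for arbitrary $A$ and $\mathcal C$.

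## Analysis

Write $A=UDV^\top$ with $D=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$. Then $G=V^\top S$ is an $r\times m$ test matrix. With $P$ the projector onto the range of $DG$, we have $\|f(A,S)x\|=N(V^\top x)$, where
$$N(x)=\|(I-P)Dx\|=\max\{\langle x,y\rangle:\ G^\top y=0,\ \|D^{-1}y\|\le1\}.\tag{3}$$
Fix an admissible $\lambda$. In the proofs of this section and the next, we replace $\mathcal C$ by $V^\top\mathcal C$ and rescale, so that $A=D$, $\lambda=1$ and $Q=(I+D^{-2})^{-1}$. We abbreviate $\sigma_{\mathcal C}=\sup_{\mathcal C}N$ and $\Phi=\Phi_1$.

Let $k$ be the number of indices with $q_i\ge1/2$; it may exceed $m$. Subscripts $+$ and $-$ refer to the first $k$ and the last $r-k$ coordinates, or rows in the case of $G$. Vectors are padded with zeros when needed. Set
$$a=\sum_{i\le k}(1-q_i),\qquad s=\sum_{i>k}q_i,\qquad\delta=m+\tfrac12-\operatorname{tr}Q\ge0 .$$
Since $\nu=\delta+\sum_iq_i(1-q_i)$,
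$$m-k=\delta+s-a-\tfrac12,\qquad \nu\le a+s+\delta\le2\nu .\tag{4}$$
As $m-k$ is an integer, $a+s+\delta\ge\frac12$. Hence $\frac14\le\nu\le m+\frac12$, which is the purpose of the shift by $\frac12$. Moreover,
$$I-Q_+\preceq D_+^{-2}\preceq2(I-Q_+)\preceq I,\qquad Q_-\preceq D_-^2\preceq2Q_-\preceq I,\tag{5}$$
so $\phi(D_+^{-1}\mathbb B)\le3$ and $\phi(D_-\mathbb B)\le3$.

We first collect some standard Gaussian estimates.

**Lemma 1.** *Let $X$ be a test matrix, let $O$ be a uniformly random $k\times k$ orthogonal matrix, and let $Z$ and $F\neq0$ be fixed matrices.*

*(a) $\sup_{u\in T,v\in T'}|u^\top Xv|\ll\sqrt\nu\,\phi(T)\phi(T')$.*

*(b) $\phi(ZOT)\ll k^{-1/2}(\|Z\|_F+\sqrt\nu\|Z\|)\,\phi(T)$.*

*(c) $\mathbb P(\|Fg\|\ge\|F\|_F/4)\ge1/2$. If $\|F\|_F^2\ge\nu\|F\|^2/2$, then also $1/\|Fg\|\ll1/\|F\|_F$.*

*(d) If $X$ is $j\times l$ and $l-j+1\ge\nu/3$, then $\|X^\dagger\|\ll\sqrt l/\nu$ and $\|X^\dagger\|_F\ll\sqrt{l/\nu}$.*

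*Proof.* (a) By Chevet's inequality [12, Theorem 8.7.1], the mean is $\lesssim\mathrm{rad}(T)w(T')+w(T)\mathrm{rad}(T')$. The supremum is $\mathrm{rad}(T)\mathrm{rad}(T')$-Lipschitz in $X$, so Gaussian concentration gives the bound, even in $L^{4\nu}$.

(b) Let $X$ be $k\times k$. Part (a), with the sets $Z^\top\mathbb B$ and $T$, bounds $\mathrm{rad}(ZXT)$. The function $X\mapsto w(ZXT)$ has mean at most $\|Z\|_Fw(T)$ and is $\|Z\|\mathrm{rad}(T)$-Lipschitz. Thus
$$\|\phi(ZXT)\|_{L^{4\nu}}\lesssim(\|Z\|_F+\sqrt\nu\|Z\|)\phi(T).$$
We pass to $O$ by the argument of Marcus and Pisier [10], a variant of which appears in [9]. The factors of the polar decomposition $X=O|X|$ are independent, so $\mathbb E[X\mid O]=\gamma O$, where
$$k\gamma=\mathbb E\operatorname{tr}|X|\ge(\mathbb E\|X\|_F)^2/\mathbb E\|X\|\gtrsim k^{3/2}.$$
Now apply Jensen's inequality to the seminorm $X\mapsto\phi(ZXT)$, using $4\nu\ge1$.

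(c) Let $\rho=\|F\|_F^2/\|F\|^2\ge1$. Concavity of the logarithm gives $\mathbb Ee^{-t\|Fg\|^2}\le(1+2t\|F\|^2)^{-\rho/2}$. Taking $2t\|F\|^2=1/\varepsilon$ yields
$$\mathbb P(\|Fg\|^2\le\varepsilon\|F\|_F^2)\le(e\varepsilon)^{\rho/2},$$
and both claims follow.

(d) The first claim follows from
$$\mathbb P\Big(\|X^\dagger\|>\frac{te\sqrt l}{l-j+1}\Big)\le t^{-(l-j+1)},\qquad t\ge1 .$$
This is given by [5, Proposition A.3] for $j\ge2$, and by the preceding display for $j=1$. Next, by the inverse Wishart law, for $g$ independent of $X$,
$$\|X^\dagger g\|^2=g^\top(XX^\top)^{-1}g\overset d=\chi_j^2/\chi_{l-j+1}^2,\tag{6}$$
with independent numerator and denominator. So $\|X^\dagger g\|\ll\sqrt{l/\nu}$. Finally, (c) gives $\mathbb P(\|X^\dagger\|_F>4t)\le2\mathbb P(\|X^\dagger g\|>t)$. $\square$

The usual way to bound (3) is to solve $G^\top y=0$ for $y_+$ and apply Chevet's inequality [5, 13, 4]. This needs $k$ to be sufficiently smaller than $m$, and it ignores the constraint on $D_+^{-1}y_+$. We solve for $y_+$ only modulo a random subspace, and use that constraint on the subspace.

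**Lemma 2.** *Let $T\subset\mathbb R^k$. There are a random variable $\kappa$ and a random seminorm $\psi$ on $\mathbb R^{r-k}$ such that, almost surely,*
$$\sup_{x\in T}|\langle x,y_+\rangle|\le\kappa\,\|D_+^{-1}y_+\|+\psi(y_-)\qquad\text{for all }y\in\ker G^\top .$$
*They satisfy $\kappa\ll\phi(T)$, and $\sup_{T'}\psi\ll\phi(T)\phi(T')$ for each fixed set $T'$.*

*Proof.* We may assume $k\ge1$. Let $l=\lfloor2a\rfloor\le\min(k,4\nu)$ and $b=m-k+l$. By (4),
$$a+s+\delta-\tfrac32<b\le2\nu .$$
We have $b>-1$: this follows from the display if $a\ge\frac12$, and from (4) if $a<\frac12$. Therefore $b+1\ge\max(1,\nu-\frac12)\ge2\nu/3$. Put
$$p=\max(m-k,\lceil b/2\rceil),\qquad J=p-(m-k).$$
Then $0\le J\le l$, $p+1\ge\nu/3$ and $m\le k+2\nu$. If $J\ge1$, then also $l-J+1=\lfloor b/2\rfloor+1\ge\nu/3$.

Let $O=[O_1\ O_2]$ be a uniformly random $k\times k$ orthogonal matrix, independent of $G$, where $O_2$ has $J$ columns. Set $X=O_1^\top G_+$ and $X'=O_2^\top G_+$. The matrices $O,X,X',G_-$ are independent, and $X$ is an $(m-p)\times m$ test matrix. Multiplying $G^\top y=0$ by $(X^\dagger)^\top$ gives
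$$O_1^\top y_+=-(X'X^\dagger)^\top O_2^\top y_+-(G_-X^\dagger)^\top y_- .$$
Hence $y_+-Ly_-\in\mathcal W$, where
$$L=-O_1(G_-X^\dagger)^\top,\qquad\mathcal W=O\,\mathrm{range}\begin{bmatrix}-(X'X^\dagger)^\top\\ I_J\end{bmatrix}.$$
The subspace $\mathcal W$ is uniformly distributed, of dimension $J$. The asserted inequality holds with
$$\kappa=\sup\{|\langle x,v\rangle|:x\in T,\ v\in\mathcal W,\ \|D_+^{-1}v\|\le1\},\qquad\psi(u)=\sup_{x\in T}|x^\top Lu|+\kappa\|D_+^{-1}Lu\| .$$

We first bound $\kappa$, which vanishes if $J=0$. Otherwise, represent $\mathcal W$ as the range of a $k\times J$ test matrix $\Gamma$. With $s_{\min}$ the least singular value,
$$\kappa\le\frac{\sup_{x\in T}\|\Gamma^\top x\|}{s_{\min}(D_+^{-1}\Gamma)} .$$
The numerator is $\ll\sqrt\nu\phi(T)$, by Lemma 1(a) and $J\le4\nu$. The vector $(2(1-q_i))_{i\le k}$ lies in $[0,1]^k$ and has sum at least $l$. By (5), $2D_+^{-2}$ therefore dominates a convex combination of coordinate projectors of rank $l$. For every $\alpha>0$, the map $M\mapsto\lambda_{\min}(\Gamma^\top M\Gamma)^{-\alpha/2}$ is convex and decreasing on positive semidefinite matrices. So each moment of $1/s_{\min}(D_+^{-1}\Gamma)$ is at most that of $\sqrt2\|Y^\dagger\|$, where $Y$ is a $J\times l$ test matrix. Lemma 1(d) gives $\|Y^\dagger\|\ll\nu^{-1/2}$, and thus $\kappa\ll\phi(T)$.

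We turn to $L$, which vanishes if $J=k$. Otherwise $x^\top Lu=-u^\top G_-ZO^\top x$ with $Z=[X^\dagger\ 0]$, and
$$\phi(ZO^\top T)\ll\phi(T)/\sqrt\nu .$$
Indeed, if $k\ge\nu$, then $m\le3k$ and we use Lemma 1(b,d). If $k<\nu$, then $m\le3\nu$ and already $\|Z\|\ll\nu^{-1/2}$. Applying Lemma 1(a) to $G_-$, conditionally on $X$ and $O$, gives
$$\sup_{x\in T,u\in T'}|x^\top Lu|\ll\phi(T)\phi(T').$$
The same estimate with $D_+^{-1}\mathbb B$ in place of $T$ controls the second term of $\psi$. $\square$

By (5), $N(x_-)\le\|D_-x_-\|\le\sqrt2\|Q^{1/2}x\|$. Lemma 2, applied to $\mathcal C_+=\{x_+:x\in\mathcal C\}$, gives
$$\sup_{x\in\mathcal C}N(x_+)\le\kappa+\sup_{D_-\mathbb B}\psi\ll\phi(\mathcal C_+)\le2\phi(Q\mathcal C).$$
For every admissible $\lambda$, we have thus shown that
$$\sigma_{\mathcal C}\ll\Phi\le\phi(\mathcal C).\tag{7}$$

This bound has a dual form. Let $W=G^\top D^2G$ and
$$N'(u)=\min_{y\in\ker G^\top}\|D^{-1}(u-y)\|=\|PD^{-1}u\|=\|W^{-1/2}G^\top u\| .$$
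The space $\ker G^\top$ is distributed as the range of an $r\times(r-m)$ test matrix. So $N'$ is the seminorm (3) for the matrix $D^{-1}$ and the sketch size $r-m$, and $Q$ is replaced by $I-Q$. The value $\lambda=1$ is admissible for this problem whenever $\operatorname{tr}Q\ge m-\frac12$. In that case (7) gives
$$\sup_TN'\ll\phi(T),\quad\text{with parameter}\quad\nu'=\operatorname{tr}Q-m+\tfrac12+\operatorname{tr}Q(I-Q).\tag{8}$$

In the remaining lemmas we take $\lambda=\lambda_\star$, so that $\delta=0$. Then $\nu'=\nu+1\asymp\nu$, and (8) holds with parameter $\nu$.

Let $g_i^\top$ be the rows of $G$, and set
$$W_i=W-\sigma_i^2g_ig_i^\top,\qquad\theta_i=g_i^\top W_i^{-1}g_i .$$
We estimate $\theta_i$ by the leave-one-out method of random matrix theory (see, for instance, [8]). The a priori bounds come from (8), so no condition on the spectrum is needed.

**Lemma 3.** *For each $i$, we have $\theta_i\ll1$. Moreover, $\|\theta_i-1\|_{L^\alpha}\lesssim\sqrt{\alpha/\nu}$ for $1\le\alpha\le c\nu$.*

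*Proof.* Replace the singular value $\sigma_i$ by $j=\lceil\nu\rceil$ copies of a small $\varepsilon>0$, and let $Y$ be the corresponding $j\times m$ block of the test matrix. The new trace exceeds $m-\frac12$, and the new $\nu'$ tends to $\nu+(1-q_i)^2\asymp\nu$ as $\varepsilon\to0$. Apply (8) to the unit ball of the new coordinates. By monotone convergence as $\varepsilon\to0$,
$$\|W_i^{-1/2}Y^\top\|\ll1 .$$
Given $W_i$, this norm dominates a copy of $\|W_i^{-1/2}g\|$ and a copy of $\|W_i^{-1/2}\|\chi_j$. With Lemma 1(c), we get
$$\theta_i\ll1,\qquad\operatorname{tr}W_i^{-1}\ll1,\qquad\|W_i^{-1}\|\ll1/\nu,$$
and hence $\|W_i^{-1}\|_F\ll\nu^{-1/2}$.

Let $\tau=\operatorname{tr}W^{-1}$. The matrix $W_i^{-1}-W^{-1}$ has rank one and lies between $0$ and $W_i^{-1}$, so $|\operatorname{tr}W_i^{-1}-\tau|\le\|W_i^{-1}\|$. The Hanson–Wright inequality $\|g^\top Mg-\operatorname{tr}M\|_{L^\alpha}\lesssim\sqrt\alpha\|M\|_F+\alpha\|M\|$ now yields
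$$\|\theta_i-\tau\|_{L^\alpha}\lesssim\sqrt{\alpha/\nu},\qquad1\le\alpha\le c\nu .$$

Put $\beta_i=(1-q_i+q_i\theta_i)^{-1}$. The Sherman–Morrison formula gives $1-P_{ii}=(1-q_i)\beta_i$. Therefore
$$N(e_i)^2=q_i\beta_i,\qquad P_{ii}-q_i=q_i(1-q_i)\beta_i(\theta_i-1).$$
The first identity and (7), with $\mathcal C=\{e_i\}$, show that $\beta_i\ll1$. Summing the second gives $\sum_i\omega_i\beta_i(\theta_i-1)=-1/(2\nu)$, where the weights $\omega_i=q_i(1-q_i)/\nu$ sum to one. Since $(\sum_i\omega_i\beta_i)^{-1}\le\sum_i\omega_i/\beta_i$,
$$|\tau-1|\le\Big(\sum_i\omega_i(1+\theta_i)\Big)\Big(\frac1{2\nu}+\sum_i\omega_i\beta_i|\theta_i-\tau|\Big).$$
After decreasing $c$, the inequalities of Hölder and Minkowski give $\|\tau-1\|_{L^\alpha}\lesssim\sqrt{\alpha/\nu}$. $\square$

Interlacing transfers these estimates to an arbitrary direction. Let $R=D(I-P)D$, so that $N(x)^2=x^\top Rx$.

**Lemma 4.** *For a fixed $x\ne0$, we have $\|Q^{1/2}x\|/N(x)\ll1$. For $1\le z\le c\nu$, with probability at least $1-e^{-z}$,*
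$$|x^\top(R-Q)x|\lesssim\sqrt{z/\nu}\,\|Qx\|^2 .$$

*Proof.* The function $h(\theta)=x^\top(D^{-2}+\theta I)^{-1}x$ decreases from $\|Dx\|^2$ to $0$ on $[0,\infty)$. Define $\Theta$ by $h(\Theta)=N(x)^2$. We claim that for each $\theta>0$,
$$\mathbb P(\theta_r\ge\theta)\le\mathbb P(\Theta\ge\theta)\le\mathbb P(\theta_1\ge\theta).\tag{9}$$

By (3), $\Theta\ge\theta$ exactly when the quadratic form of $M=D^{-2}-xx^\top/h(\theta)$ is nonnegative on $\ker G^\top$. The vector $(D^{-2}+\theta I)^{-1}x$ is an eigenvector of $M$ with eigenvalue $-\theta$. By interlacing, the other eigenvalues satisfy $\sigma_i^{-2}\le\mu_i\le\sigma_{i+1}^{-2}$ for $1\le i<r$.

In an eigenbasis of $M$, the rows of $G$ are independent standard Gaussian vectors $\gamma_0,\dots,\gamma_{r-1}$. The condition becomes
$$\theta\le\min\Big\{\sum_{i\ge1}\mu_iy_i^2:\ \sum_{i\ge1}y_i\gamma_i=-\gamma_0\Big\}=\gamma_0^\top\Big(\sum_{i\ge1}\mu_i^{-1}\gamma_i\gamma_i^\top\Big)^{-1}\gamma_0 .$$
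Replacing $\mu_i^{-1}$ by $\sigma_i^2$, or by $\sigma_{i+1}^2$, proves (9).

Now $h(1)=x^\top Qx$ and $h(\theta)\ge h(1)/\max(1,\theta)$. Also $|h'(\theta)|\le4\|Qx\|^2$ for $\theta\ge\frac12$. Both assertions follow from (9), Lemma 3 and Markov's inequality. $\square$

Lemma 4 accounts for the radius in (2). To account for the width, we find a vector of $\ker G^\top$ whose leading block is exactly Gaussian. The construction splits $G_-$ along the singular vectors of $G_+$, as in [13].

**Lemma 5.** *If $k\ge1$, there is a random vector $y\in\ker G^\top$ such that $y_+\sim\mathcal N(0,I_k)$ and $\|D^{-1}y\|\ll\sqrt\nu$.*

*Proof.* If $y_+$ is standard Gaussian, then $\|D_+^{-1}y_+\|\ll\sqrt\nu$ by (5) and Gaussian concentration. So only $y_-$ needs to be estimated. If $k>m$, take $y_-=0$, and let $y_+$ be a uniform unit vector of $\ker G_+^\top$ multiplied by an independent $\chi_k$.

Suppose now that $p=m-k\ge0$. By (4), $p\le2\nu$. Regress the first row of $G_+$ on the others. The residual has norm $\chi_{p+1}$, and by (6) the coefficient vector $\zeta$ satisfies $\|\zeta\|^2\overset d=\chi_{k-1}^2/\chi_{p+2}^2$. Thus $(1+\|\zeta\|^2)^{-1}$ is distributed as a ratio of a $\chi_{p+2}^2$ variable to a (dependent) $\chi^2_{m+1}$ variable. Testing $G_+^\top$ on the vector $(1,-\zeta)$ gives
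$$s_{\min}(G_+)\le\chi_{p+1}(1+\|\zeta\|^2)^{-1/2}\ll\nu/\sqrt m .$$

Choose, as functions of $G_+^\top G_+$, an orthonormal basis $H\in\mathbb R^{m\times p}$ of $\ker G_+$ and a unit vector $v\perp\ker G_+$ with $\|G_+v\|=s_{\min}(G_+)$. Let
$$\xi=G_-v,\qquad F=(I-P_{D_-G_-H})D_- .$$
The vector $\xi$ is standard Gaussian and independent of $F$. We have $\|F\|\le1$, while the Eckart–Young theorem and (4) give
$$\|F\|_F^2\ge\sum_{i>m}\sigma_i^2\ge s-p/2\ge\nu/2 .$$
Hence $1/\|F\xi\|\ll\nu^{-1/2}$ by Lemma 1(c).

Set $u_-=D_-F\xi/\|F\xi\|$. Then $H^\top G_-^\top u_-=0$, so there is a unique $u_+$ for which $u=(u_+,u_-)\in\ker G^\top$. Moreover,
$$\|F\xi\|=v^\top G_-^\top u_-=-v^\top G_+^\top u_+\le s_{\min}(G_+)\|u_+\| .$$
Replacing $G_+$ by $OG_+$, for a fixed orthogonal $O$, leaves $u_-$ unchanged and replaces $u_+$ by $Ou_+$. So $u_+/\|u_+\|$ is uniform on the sphere. Take $y=\chi_ku/\|u_+\|$ with an independent $\chi_k$. Then $y_+$ is standard Gaussian, and $\chi_k\ll\sqrt m$ gives
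$$\|D_-^{-1}y_-\|\le\chi_k\,s_{\min}(G_+)/\|F\xi\|\ll\sqrt\nu .\qquad\square$$

Let $\varrho=\mathrm{rad}(Q^{1/2}\mathcal C)$. If $\varrho=0$, then $\sigma_{\mathcal C}=\Phi=0$, so assume $\varrho>0$. Lemma 4, applied at a maximizer, gives $\varrho/\sigma_{\mathcal C}\ll1$.

For $x\in\mathcal C$ we have $\|x_+\|\le\sqrt2\varrho$ and $N(x_+)\le\sigma_{\mathcal C}+\sqrt2\varrho$. If $k\ge1$, take $y$ from Lemma 5. By Gaussian concentration and (3), there is a variable $\Delta\ll\sqrt\nu\varrho$ such that
$$w(\mathcal C_+)\le\sup_{x\in\mathcal C}|\langle x_+,y_+\rangle|+\Delta\le(\sigma_{\mathcal C}+\sqrt2\varrho)\|D^{-1}y\|+\Delta .$$
Hence $w(\mathcal C_+)/(\sqrt\nu\,\sigma_{\mathcal C})\ll1$, which is also trivially true if $k=0$. By Cauchy–Schwarz on the last $r-k$ coordinates,
$$w(Q\mathcal C)\le w(\mathcal C_+)+\sqrt s\,\varrho\le w(\mathcal C_+)+\sqrt{2\nu}\,\varrho .$$
We conclude that $\Phi/\sigma_{\mathcal C}\ll1$. Together with (7), this proves our first result.

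**Theorem 1.** *Let $A$ be any matrix of rank $r$, let $1\le m<r$, and let $\mathcal C$ be compact. For every admissible $\lambda$ and every $t\ge1$,*
$$\mathbb P\big(\sigma_{\mathcal C}(A,S)>c_0t\,\Phi_\lambda\big)\le t^{-c_1\nu}.$$
*For $\lambda=\lambda_\star$, we also have*
$$\mathbb P\big(\sigma_{\mathcal C}(A,S)<\Phi_{\lambda_\star}/(c_0t)\big)\le t^{-c_1\nu}.$$
*Since $\nu\ge1/4$, the median of $\sigma_{\mathcal C}(A,S)$ is $\asymp\Phi_{\lambda_\star}$.*

## Uniform deviations over the set $\mathcal C$

We keep $\lambda=\lambda_\star$, rescaled to one, and look for the leading constant. Let
$$\Xi=Q^{-1}(R-Q)Q^{-1}.$$
By Lemma 4 and polarization, there is a universal $c_\ast>0$ with the following property. For fixed $u,v$ and $1\le z\le c_\ast\nu$, with probability at least $1-2e^{-z}$,
$$|u^\top\Xi v|\lesssim\sqrt{z/\nu}\,\|u\|\|v\| .\tag{10}$$
This can be applied to about $e^{c\nu}$ pairs at once. Larger sets are handled by the next estimate.

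**Lemma 6.** *For fixed sets $T,T'\subset\mathbb R^r$, we have $\sup_{u\in T,v\in T'}|u^\top\Xi v|\ll\phi(T)\phi(T')$.*

*Proof.* Let $R'=D^{-1}PD^{-1}$ and $\Pi=D(I-P)D^{-1}$. Since $Q^{-1}=I+D^{-2}$,
$$\Xi=R-R'+\Pi+\Pi^\top-I .$$
We have $|u^\top Rv|\le N(u)N(v)$ and $|u^\top R'v|\le N'(u)N'(v)$. By (7) and (8), it remains to treat $\Pi$.

First, $|u^\top\Pi v_+|\le N(u)\|v\|$ by (5). Next, the vector $y=\Pi v_-$ lies in $\ker G^\top$ and satisfies $\|D^{-1}(y-v_-)\|=N'(v_-)$. Thus
$$\|D_+^{-1}y_+\|\le N'(v_-),\qquad y_-\in v_-+N'(v_-)D_-\mathbb B .$$
Lemma 2, applied to $\{u_+:u\in T\}$, gives
$$|\langle u,y\rangle|\le\psi(v_-)+N'(v_-)\Big(\kappa+\sup_{D_-\mathbb B}\psi\Big)+\|u\|\big(\|v\|+N'(v_-)\big).$$
By Lemma 2 and (8), the supremum of each term is $\ll\phi(T)\phi(T')$. $\square$

We now chain the quadratic form and stop at level $2^j\asymp\nu$. Such a cutoff is standard for empirical covariances [7]. Fix $1\le z\le c_1\nu$ with $c_1$ small, and put
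$$T=Q\mathcal C\cup\{0\},\qquad\eta=\big(w(T)+\sqrt z\,\mathrm{rad}(T)\big)/\sqrt\nu .$$
Talagrand's majorizing measure theorem [12, Theorem 8.6.1] provides sets $T_j\subset T$ with $|T_j|\le2^{2^j}$ and
$$\sup_{v\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(v,T_j)\lesssim w(T).$$
Add $0$ to each $T_j$. A nearest point $v_j\in T_j$ to $v$ then satisfies $\|v_j\|\le2\|v\|$.

Let $j_0$ be the least integer with $2^{j_0}\ge z$, and $j_1$ the largest with $5\cdot2^{j_1}\le c_\ast\nu$. Then $j_0\le j_1$ if $c_1\le c_\ast/10$. Redefine $v_{j_0-1}=0$. At level $j$ there are at most $\exp(4\cdot2^j)$ pairs $(v_j,v_{j-1})$. For each of them, apply (10) to $v_j-v_{j-1}$ and $v_j+v_{j-1}$, with $5\cdot2^j$ in place of $z$. With probability at least $1-4e^{-z}$, for all $v\in T$,
$$|v_{j_1}^\top\Xi v_{j_1}|\le\sum_{j=j_0}^{j_1}|(v_j-v_{j-1})^\top\Xi(v_j+v_{j-1})|\lesssim\frac{\|v\|}{\sqrt\nu}\sum_{j=j_0}^{j_1}2^{j/2}\|v_j-v_{j-1}\|\lesssim\|v\|\eta .$$

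The set $T'=\{v-v_{j_1}:v\in T\}$ has radius $\lesssim w(T)/\sqrt\nu$ and width at most $2w(T)$, so $\phi(T')\lesssim\eta$. Let $T''$ be obtained from $T_{j_1}$ by normalizing its nonzero points. Since $\log|T''|\lesssim\nu$, we have $\phi(T'')\lesssim1$. Apply Lemma 6 to $(T'',T')$ and to $(T',T')$. With total probability at least $1-6e^{-z}$, we obtain
$$|v^\top\Xi v|\lesssim\|v\|\eta+\eta^2\qquad\text{for all }v\in T .$$

Take $v=Qx$ and $b=\|Q^{1/2}x\|\ge\|v\|$. Then $|N(x)^2-b^2|\lesssim b\eta+\eta^2$. If $b\ge\eta$, divide by $N(x)+b$. Otherwise use $|N(x)-b|^2\le|N(x)^2-b^2|$. In both cases $|N(x)-b|\lesssim\eta$. We have proved an analogue, for the residual, of the matrix deviation inequality [12, Theorem 9.1.1].

**Theorem 2.** *In the setting of Theorem 1, let $\lambda=\lambda_\star$ and $1\le z\le c_1\nu$. With probability at least $1-6e^{-z}$,*
$$\sup_{x\in\mathcal C}\Big|\,\|f(A,S)x\|-\sqrt\lambda\,\|Q^{1/2}x\|\,\Big|\le c_0\sqrt{\frac\lambda\nu}\,\Big(w(Q\mathcal C)+\sqrt z\,\mathrm{rad}(Q\mathcal C)\Big).$$

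## Random right singular matrix $V$

We return to the model behind (1). The singular values are fixed, and $V$ is uniform among $d\times r$ matrices with orthonormal columns, independently of $S$. For admissible $\lambda$, define
$$\Psi_\lambda=\sqrt{\frac{\lambda m}{d}}\left(\mathrm{rad}(\mathcal C)+\sqrt{\frac{q_1}\nu}\,w(\mathcal C)\right).$$
Rescale so that $\lambda=1$, and write $\Psi=\Psi_1$. Then $Q=O^\top\bar QO$, where $\bar Q=\mathrm{diag}(q_1,\dots,q_r,0,\dots,0)$ and $O$ is a uniform $d\times d$ orthogonal matrix. Thus
$$\Phi=\mathrm{rad}(\bar Q^{1/2}O\mathcal C)+w(\bar QO\mathcal C)/\sqrt\nu .$$

Changing the sign of a row of $O$ does not change $Q$, so we may take $O$ uniform on $SO(d)$. The radius and the width in this formula are $\mathrm{rad}(\mathcal C)$-Lipschitz in $O$ for the Frobenius norm. By [12, Theorem 5.2.7], their deviations from their means have subgaussian norm $\lesssim\mathrm{rad}(\mathcal C)/\sqrt d$. Since $\nu\le m+\frac12$,
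$$|\Phi-\mathbb E\Phi|\ll\sqrt{m/d}\,\mathrm{rad}(\mathcal C).\tag{11}$$

Rotational invariance gives
$$\mathbb E\,w(\bar QO\mathcal C)=\frac{\mathbb E\|\bar Qg\|}{\mathbb E\chi_d}\,w(\mathcal C)\asymp\frac{\|Q\|_F}{\sqrt d}\,w(\mathcal C).\tag{12}$$
We also have
$$\sqrt{q_1/d}\;w(\mathcal C)\le\mathbb E\,\mathrm{rad}(\bar Q^{1/2}O\mathcal C)\lesssim\sqrt{m/d}\,\mathrm{rad}(\mathcal C)+\sqrt{q_1/d}\;w(\mathcal C).$$
The lower bound keeps only the first coordinate. The upper bound is Chevet's inequality, transferred to $O$ as in Lemma 1(b). Since $\|Q\|_F^2\le q_1(m+\frac12)$ and $\nu+\|Q\|_F^2=m+\frac12$, we have $q_1+\|Q\|_F^2/\nu\asymp q_1m/\nu$. Therefore
$$\sqrt{\frac{q_1m}{\nu d}}\,w(\mathcal C)\lesssim\mathbb E\Phi\lesssim\Psi,\tag{13}$$
and (11) yields $\Phi\ll\Psi$.

Now let $\lambda=\lambda_\star$. At a point of $\mathcal C$ of maximal norm, $\|\bar Q^{1/2}Ox\|$ is distributed as $\mathrm{rad}(\mathcal C)\|\bar Q^{1/2}g\|/\|g\|$. As $\nu\le\operatorname{tr}Q=m+\frac12\le d$, Lemma 1(c) gives
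$$\sqrt{m/d}\,\mathrm{rad}(\mathcal C)/\Phi\ll1 .$$
By (11), it follows that $\mathbb E\Phi/\Phi\ll1$. With (13), we get $\Psi/\Phi\ll1$.

For the leading constant, consider the centered process
$$Y_x=\|\bar Q^{1/2}Ox\|-\mu\|x\|,\qquad\mu=\mathbb E\|\bar Q^{1/2}Oe_1\|,$$
with $O$ uniform on the full orthogonal group. Concentration on the sphere gives $|\mu-\sqrt{m/d}|\lesssim d^{-1/2}$. We claim that $Y_x-Y_y$ has subgaussian norm $\lesssim\|x-y\|/\sqrt d$, by an argument of Schechtman [11].

If $\|x\|=\|y\|$, condition on $O(x+y)$. The increment is then an odd $1$-Lipschitz function of $O(x-y)$, which is uniform on a sphere, and the claim follows. If $x$ and $y$ lie on a common ray, use homogeneity. The general case follows by passing through $\|x\|y/\|y\|$.

Let $1\le z\le c_1\nu$ and $\varepsilon=(w(\mathcal C)+\sqrt z\,\mathrm{rad}(\mathcal C))/\sqrt\nu$. Generic chaining [12, Theorems 8.5.5 and 8.6.1] gives $\sup_{\mathcal C}|Y_x|\lesssim\varepsilon\sqrt{\nu/d}$ with probability at least $1-2e^{-z}$. Combining this with (12) and the concentration of the width, we have, with probability at least $1-4e^{-z}$,
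$$\Big|\mathrm{rad}(Q^{1/2}\mathcal C)-\sqrt{\tfrac md}\,\mathrm{rad}(\mathcal C)\Big|+\frac{w(Q\mathcal C)+\sqrt z\,\mathrm{rad}(Q\mathcal C)}{\sqrt\nu}\lesssim\varepsilon\sqrt{\frac md}.$$
Here we used $\mathrm{rad}(Q\mathcal C)\le\mathrm{rad}(Q^{1/2}\mathcal C)$. Applying Theorems 1 and 2 conditionally on $V$ proves our last result.

**Theorem 3.** *Let $V$ be uniformly distributed and independent of $S$, let $1\le m<r\le d$, and let $\mathcal C$ be compact.*

*(i) For every admissible $\lambda$ and $t\ge1$, we have $\mathbb P\big(\sigma_{\mathcal C}(A,S)>c_0t\,\Psi_\lambda\big)\le t^{-c_1\nu}$.*

*(ii) For $\lambda=\lambda_\star$ and $t\ge1$, we have $\mathbb P\big(\sigma_{\mathcal C}(A,S)<\Psi_\lambda/(c_0t)\big)\le t^{-c_1\nu}$.*

*(iii) For $\lambda=\lambda_\star$ and $1\le z\le c_1\nu$, with probability at least $1-10e^{-z}$,*
$$\left|\sigma_{\mathcal C}(A,S)-\sqrt{\frac{\lambda m}d}\,\mathrm{rad}(\mathcal C)\right|\le c_0\sqrt{\frac{\lambda m}d}\cdot\frac{w(\mathcal C)+\sqrt z\,\mathrm{rad}(\mathcal C)}{\sqrt\nu}.$$

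To compare with (1), write $m=k_0+p$ with $p\ge1$, and choose $\lambda=\frac2p\sum_{j>k_0}\sigma_j^2$. Then $\operatorname{tr}Q\le k_0+p/2$, so $\lambda$ is admissible and $\nu\ge p/2$. For $p=k_0+1$, part (i) gives, with probability at least $1-e^{-cm}$,
$$\sigma_{\mathcal C}(A,S)\lesssim\frac{w_0(\mathcal C)+\sqrt{k_0}\,\mathrm{rad}(\mathcal C)}{\sqrt d}\sqrt{\frac1{k_0}\sum_{j>k_0}\sigma_j^2}.$$
This is (1) without the term $\sigma_{k_0+1}$ and without the first factor, which required $d>4(r-k_0)$.

The choice $\lambda_\star$ can give much more. If $\sigma_j=2^{-j}$, then $\lambda_\star\asymp4^{-m}$ and $\nu\asymp q_1\asymp1$. For every $\mathcal C$, the median error is therefore of order
$$2^{-m}\sqrt{m/d}\;w(\mathcal C),$$
whereas the spectral factor in (1) is of order $2^{-m/2}$. For $\mathcal C=\mathbb B$, this agrees with the order $\sqrt m\,\sigma_{m+1}$ found in [4, Proposition 6.1].

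Finally, let $\mathcal C$ be the $\ell_1$ ball, so that $\sigma_{\mathcal C}(A,S)$ is the largest column norm of the residual. For any spectrum and uniformly random $V$, its median is of order
$$\sqrt{\frac{\lambda_\star m}d}\left(1+\sqrt{\frac{q_1\log d}\nu}\right),$$
with $q_1$ and $\nu$ evaluated at $\lambda_\star$. If $\nu/\log d\to\infty$, part (iii) shows that $\sigma_{\mathcal C}(A,S)\big/\sqrt{\lambda_\star m/d}$ tends to one in probability.
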